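# Mixing Drafts Pays Per Token: A Four-Thirds Law for Memoryless Speculative Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

The branched per-token rate $\sigma_{L,B}$ of Dai [2026] is the largest expected accepted length of TokenVerify when its single draft comes from a mixture of $B$ proposal laws. We determine how much mixing can add. Let the target and the proposals be i.i.d. on $V$ symbols, with every proposal at total variation distance at least $1/s$ from the target, so that $1+\sigma_{L,1}\le s$. For $B,V,s\ge2$, the largest possible value of $1+\sigma_{L,B}$ is, up to absolute constants,

$$\min\Big\{L,\ \ s^2\log\big(1+(B/s^2)^{1/3}\big),\ \ V^{1/3}s^{4/3}+V^{1/2}s\Big\}.$$

For long drafts, two branches can therefore raise the speedup from $s$ to order $s^{4/3}$, and no further. In contrast, mixing multiplies the path-level overlap by at most $B$. If proposals may depend on the prefix, with the same separation at every prefix, the extremal order for long drafts becomes $s^2\log B$. Without separation, two proposals of bounded rate can mix to rate $L$. For i.i.d. instances, the best single branch is within a factor $O((BL)^{1/4})$ of the best mixture, and no polynomial-time algorithm improves this exponent unless P = NP.

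## 1 Introduction

Can several mediocre drafters add up to a good one? A round of speculative decoding [Leviathan et al., 2023, Chen et al., 2023] samples $L$ draft tokens and checks them in one target call. Dai [2026] bounds the number of rounds through a rate $\sigma_{L,B}$ that allows the draft to come from a mixture of $B$ proposals. That paper carries $B$ through its bounds but does not examine its effect. Mixing does not enlarge the target call. One branch writes the whole draft, and the verifier tests it against the conditionals of the mixture.

**Two answers.** For the path-level overlap, the gain is at most a factor $B$ (Proposition 1). The per-token rate obeys no such bound. The conditionals of a mixture are Bayesian predictions, and the errors of different branches can cancel in them. The cancellation fades as the draft reveals which branch wrote it.

**How large is the gain?** Let the target be a fair coin, and let two proposals be coins with biases $\pm1/s$. Each alone has $1+\sigma_\infty=s$. Their equal mixture has $1+\sigma_\infty\sim1.022\,s^{4/3}$ as $s\to\infty$ (Proposition 3).

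**A tight law.** Theorem 1 gives the extremal order for i.i.d. targets and proposals, jointly in $L$, $B$, $V$ and $s$. Write $d=\min\{B,V\}$ and take $L$ large. The order is

$$d^{1/3}s^{4/3}\quad\text{if }2\le d\le s^2,\qquad\qquad \min\{s^2\log(eB/s^2),\ s\sqrt V\}\quad\text{if }d\ge s^2 .$$

The main work is the upper bound, which allows arbitrary weights and arbitrarily small probabilities. Bounding the rate by the overlap cannot give it, since even one biased coin has overlap of order $s^2$.

**Memory and optimization.** The upper bound in $B$ persists for finite-state models, up to a mean return time. It fails for general prefix-dependent proposals (Theorem 2). The law also identifies the best polynomial-time approximation exponent for choosing a mixture of i.i.d. proposals (Theorem 3).

**Why this matters.** Under TokenVerify, the individual rates of the available drafters do not determine their joint value, even up to a constant factor. Theorem 1 says exactly how far off they can be in the i.i.d. case.

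**Outline.** Section 2 fixes notation. Section 3 shows the gain, Section 4 states the law, and Sections 5 and 6 treat memory and optimization. Section 7 discusses earlier work. Full proofs are in the appendix.

## 2 Preliminaries

**Rates.** For path laws $P,Q$ on an alphabet $\Sigma$ of size $V$, TokenVerify accepts at least $t$ tokens with probability

$$a_t=\sum_{x\in\Sigma^t}\prod_{j\le t}\min\{P(x_j\mid x_{<j}),\,Q(x_j\mid x_{<j})\},\qquad a_0=1 .$$

The per-token rate is $\sigma_L=\sum_{t=1}^La_t$. The path-level overlap is $\Omega_L=\sum_{t=1}^L\sum_{x\in\Sigma^t}\min\{P(x),Q(x)\}$. For a finite family $\mathcal Q$, the branched quantities $\sigma_{L,B}$ and $\Omega_{L,B}$ are the suprema over mixtures $Q^\alpha=\sum_{i=1}^B\alpha_iQ_i$ with $Q_i\in\mathcal Q$. The subscript $\infty$ denotes the limit in $L$.

**Memoryless instances.** An instance is *memoryless* if $P=p^{\otimes L}$ and each proposal is $q_i^{\otimes L}$. It is *$s$-separated* if $\mathrm{TV}(p,q_i)\ge1/s$ for all $i$. A single branch has $a_t=(1-\mathrm{TV}(p,q_i))^t$, so separation gives $1+\sigma_{L,1}\le s$.

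**Round complexity.** $\mathrm{SDC}_{B,L}$ is the least expected number of rounds needed to emit $T$ exact tokens in Dai's admissible clipped-ratio class, where a round emits at most $L$ tokens. For an i.i.d. target, $T\ge L$ and $\sigma_{L,B}>0$, Dai [2026, Thm. 3] gives

$$\frac{T}{1+\sigma_{L,B}}\le\mathrm{SDC}_{B,L}\le\frac{4T}{1+\sigma_{L,B}}.\tag{1}$$

**Conventions.** Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. Probabilities are exact real numbers.

## 3 Two Branches Already Help: From $s$ to $s^{4/3}$

**Proposition 1 (Path-level gain).** *Every target and family satisfy $\Omega_{L,B}\le B\,\Omega_{L,1}$.*

*Proof.* Sum $\min\{P,Q^\alpha\}\le\sum_i\min\{P,Q_i\}$ over prefixes. □

**Proposition 2 (Surrounding the target).** *In a memoryless instance, suppose that $p=\sum_{i\le B}\alpha_iq_i$ for some mixture weights $\alpha$, and that $\chi^2(q_i\|p)\le\gamma\le1$ for these branches. Then $1+\sigma_{L,B}\ge\frac25\min\{L,\gamma^{-2/3}\}$.*

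*Proof sketch.* After $t$ tokens the posterior over branches has moved by about $\sqrt{t\gamma}$. The prediction error is then about $\gamma\sqrt t$. These errors sum to a constant only at time $\gamma^{-2/3}$. See Appendix A. □

**Proposition 3 (Two coins).** *Let $p$ be uniform on $\{\pm1\}$ and $q_\pm(x)=\frac12\pm x/s$. As $s\to\infty$, the equal mixture of $q_+^{\otimes L}$ and $q_-^{\otimes L}$ satisfies*

$$1+\sigma_\infty\sim18^{-1/3}\,\Gamma(1/3)\,s^{4/3}.$$

## 4 The Branching Law Is Tight

Define

$$F(B,s)=s^2\log\big(1+(B/s^2)^{1/3}\big),\qquad G(V,s)=V^{1/3}s^{4/3}+V^{1/2}s .$$

**Theorem 1 (Branching law).** *For integers $L\ge1$ and $B,V\ge2$ and real $s\ge2$,*

$$\sup\,(1+\sigma_{L,B})\ \asymp\ \min\{L,\ F(B,s),\ G(V,s)\},$$

*where the supremum is over $s$-separated memoryless instances on $V$ symbols.*

*Proof sketch.* For the lower bound, we perturb the uniform law in $\lfloor B/2\rfloor$ random directions and in their opposites.

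For the upper bound, suppose that a mixture survives for $N$ tokens on average. Its predictions are then typically within $1/N$ of the target. Observing a token raises the predicted probability of that same token, and separation forces a relative increase of order at least $s^{-2}$. So the posterior fits the tokens it has seen better than it fits fresh ones.

Generalization bounds limit this difference. The tokens whose predicted-to-true ratio exceeds a threshold form a class of VC dimension at most $d=\min\{B,V\}$. The increase therefore crosses a given threshold with probability $O(\sqrt{d/N})$. Integrating over thresholds within $1/N$ of one suggests $s^{-2}\le CN^{-1}\sqrt{d/N}$, which is the four-thirds law. Rare large moves of the posterior need a separate bound, which also produces the other two regimes. See Appendix B. □

**Corollary 1 (Round complexity).** *For $T\ge L$, the infimum of $\mathrm{SDC}_{B,L}$ over the instances of Theorem 1 is $\asymp T/\min\{L,F(B,s),G(V,s)\}$.*

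This follows from (1). On a fixed alphabet, Theorem 1 caps the speedup at order $s^{4/3}$ however many branches are mixed.

## 5 When Proposals Have Memory

**Theorem 2 (Three levels of memory).** *Let $B\ge2$ and $s\ge4$.*

*(a) Suppose that all next-token laws depend on the prefix only through the state of one deterministic finite automaton. Suppose the draft starts in a state whose mean return time under the target is $R$. If, in that state, every proposal is at distance at least $1/s$ from the target, then $1+\sigma_{L,B}\le CR\,F(B,s)$.*

*(b) Suppose only that, at every prefix, each proposal's next-token law is at distance at least $1/s$ from the target's. Then $\sigma_{L,B}\le s^2(2+\log B)$. Some such family for the fair-coin target has $\sigma_{\infty,B}\ge\lfloor s/4\rfloor^2\lfloor\log_2B\rfloor$.*

*(c) For every $L$, the fair-coin target has a two-element proposal family with $\sigma_{L,1}\le C$ and $\sigma_{L,2}=L$. For $T\ge L$ this gives $\mathrm{SDC}_{1,L}\ge cT$ and $\mathrm{SDC}_{2,L}=\lceil T/L\rceil$.*

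*Proof sketch.* Part (a) treats excursions of the automaton as tokens. In (b) and (c), the branches track their own posterior weights and use them to cancel each other exactly. See Appendix C. □

## 6 Choosing the Mixture: A Fourth-Root Barrier

The upper bound in (1) is attained by a decoder that is handed an optimal mixture. Consider finding one. The input is a memoryless instance with rational probabilities, together with $B\ge2$ and $L$ in unary. The objective is $1+\sigma_L(P,Q^\alpha)$.

**Theorem 3 (Approximation exponent).** *The single proposal nearest to $p$ in total variation is within a factor $C(BL)^{1/4}$ of the best $B$-branch mixture. For every fixed $\eta\in(0,1/4)$, no polynomial-time algorithm always returns a mixture within a factor $(BL)^{1/4-\eta}$ of the best, unless P = NP.*

*Proof sketch.* The first claim rearranges Theorem 1. For the second, we encode exact cover so that a cover surrounds the target, as in Proposition 2. See Appendix D. □

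## 7 Discussion

**Relation to mixture drafters.** The branched rate and (1) are due to Dai [2026]. Basharin et al. [2024] draft from mixtures of product laws and report empirical gains. Huang et al. [2026] use such mixtures to build trees for verification. Those drafters aim to capture dependence in the target. In Theorem 1 the target has no dependence, and the gain comes entirely from cancellation. Block verification [Sun et al., 2025] improves acceptance by changing the verifier, which we keep fixed.

**Relation to adapted total variation.** The quantity $1-a_n$ is, up to normalization, the adapted total variation between the two laws of $n$ tokens. Acciaio et al. [2025] bound it by $2n-1$ times ordinary total variation, and Beiglböck and Zona [2025] prove a Pinsker inequality for it. Those inequalities bound survival from below. The upper bound of Theorem 1 goes the other way: it says when a mixture of wrong i.i.d. laws must become far from the true one in this distance. That a Bayesian prediction can beat every member of a misspecified model is a known phenomenon [Grünwald and van Ommen, 2017].

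**Borrowed tools.** The lower bound uses the perturbation family of Paninski [2008] and a second-moment calculation. The upper bound uses a localized VC inequality, the information bound on generalization [Xu and Raginsky, 2017], and sampling from a convex combination, as in the margin analysis of Schapire et al. [1998]. Comparing seen and fresh tokens is in the spirit of fingerprinting arguments [Bun et al., 2014].

**Limitations.** Theorem 1 is extremal over instances, and a given family may gain nothing from mixing. It concerns mixtures of whole drafts. Redrawing the branch at every token is a different and potentially stronger operation. We count verification rounds only, impose no fixed precision, and report no experiments.

## A Proofs for Section 3: the gain from mixing

Suppose $q_i\ll p$ and put $f_i=q_i/p-1$. For independent $X_j\sim p$, let

$$\Psi_t=\sum_i\alpha_if_i(X_{t+1})\prod_{j\le t}(1+f_i(X_j)).$$

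A prefix $x\in\Sigma^t$ contributes at most $Q^\alpha(x)\,\mathrm{TV}(p,Q^\alpha(\cdot\mid x))$ to $a_t-a_{t+1}$. Summing gives

$$1-a_n\le\frac12\sum_{t<n}\|\Psi_t\|_1.\tag{2}$$

With $\gamma_{ij}=\mathbb E_pf_if_j$, independence gives $\|\Psi_t\|_2^2=\sum_{i,j}\alpha_i\alpha_j\gamma_{ij}(1+\gamma_{ij})^t$. Under the hypotheses of Proposition 2, we have $\sum_{i,j}\alpha_i\alpha_j\gamma_{ij}=0$ and $|\gamma_{ij}|\le\gamma$. Also $\gamma_{ij}((1+\gamma_{ij})^t-1)\le t\gamma^2e^{t\gamma}$ by the mean value theorem. Hence

$$\|\Psi_t\|_2\le\gamma\sqrt t\,e^{t\gamma/2}.\tag{3}$$

**Proof of Proposition 2.** Take $n=\lfloor\gamma^{-2/3}\rfloor$, so that $n\gamma\le1$. By (2) and (3), $1-a_n\le\frac13\gamma n^{3/2}\sqrt e<\frac35$. Now use $1+\sigma_L\ge a_n(1+\min\{L,n\})$. □

**Proof of Proposition 3.** Put $\epsilon=2/s$, $\kappa=\epsilon^2/2$ and $S_t=X_1+\dots+X_t$. The two posterior weights differ by $\tanh(S_t\operatorname{artanh}\epsilon)$, so

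$$a_n=\mathbb E\prod_{t<n}\Big(1-\epsilon\,|\tanh(S_t\operatorname{artanh}\epsilon)|\,\mathbf 1\{X_{t+1}S_t<0\}\Big).$$

Fix $u>0$ and take $n=\lfloor u\kappa^{-2/3}\rfloor$. Then $\epsilon\max_{t\le n}|S_t|\to0$ in probability. The negative logarithm of the product is therefore $(1+o_P(1))\,\epsilon^2\sum_{t<n}|S_t|\mathbf 1\{X_{t+1}S_t<0\}$. Replacing each indicator by $1/2$ changes this sum by a martingale of variance $O(\epsilon^4n^2)=o(1)$. Donsker's theorem gives $a_n\to\mathbb E\exp(-\int_0^u|W|)$, where $W$ is Brownian motion.

The upper bound of Theorem 1, whose proof does not use this proposition, gives $a_{n_0}\le1/2$ for all mixture weights when $n_0=\lceil Cs^{4/3}\rceil$. After any prefix, the draft law is again a mixture of the same branches. Thus $a_t\le2^{-\lfloor t/n_0\rfloor}$, and dominated convergence yields

$$\kappa^{2/3}(1+\sigma_\infty)\to\int_0^\infty\mathbb E\,e^{-\int_0^u|W|}\,du .$$

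By the formula of Kac [1949], this limit is $\int_{\mathbb R}w$. Here $w$ is the continuous decaying solution of $\frac12w''=|y|w$ away from $0$ whose derivative jumps by $-2$ at $0$. That solution is $w(y)=2^{-1/3}\mathrm{Ai}(2^{1/3}|y|)/|\mathrm{Ai}'(0)|$. Since $\int_0^\infty\mathrm{Ai}=1/3$ and $|\mathrm{Ai}'(0)|=3^{-1/3}/\Gamma(1/3)$, the limit is $2^{1/3}3^{-2/3}\Gamma(1/3)$. Substitute $\kappa=2/s^2$. □

## B Proofs for Section 4: the branching law

### B.1 Lower bound

Let $m=\lfloor V/2\rfloor$, $b=\lfloor B/2\rfloor$ and $\epsilon=2/s$. Let $p$ be uniform on $[m]\times\{\pm1\}$, and give any leftover symbol probability zero. For $z\in\{\pm1\}^m$, define

$$q_z(j,v)=\frac{1+\epsilon vz_j}{2m}.$$

Then $\mathrm{TV}(p,q_z)=1/s$ and $\chi^2(q_z\|p)=\epsilon^2$. Draw $b$ independent uniform vectors $z$, and mix these and their negatives with equal weights.

The resulting $\Psi_t$ is an average of $b$ independent copies of $\Psi_t^z$, the function for the pair $\{z,-z\}$. Let $\bar\Psi_t=\mathbb E_z\Psi_t^z$. By (3) and independence,

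$$\mathbb E\|\Psi_t-\bar\Psi_t\|_1\le\epsilon^2\sqrt{t/b}\;e^{t\epsilon^2/2}.$$

To bound $\bar\Psi_t$, condition on the first components of $X_1,\dots,X_{t+1}$. The average over $z$ factors across its coordinates. Every coordinate other than that of $X_{t+1}$ gives a nonnegative factor of mean one. If the coordinate of $X_{t+1}$ occurred $k$ times earlier, its factor is the two-coin function $\Psi_k$. By (3), that factor has $L^1$ norm at most

$$\min\{\epsilon,\ \epsilon^2\sqrt k\,e^{k\epsilon^2/2}\}\le2\epsilon^2\sqrt k .$$

Since $k\sim\mathrm{Bin}(t,1/m)$, we have $\mathbb E\sqrt k\le\min\{t/m,\sqrt{t/m}\}$. Now (2) gives

$$\mathbb E(1-a_n)\le\epsilon^2n\min\Big\{\frac nm,\sqrt{\frac nm}\Big\}+\frac{\epsilon^2n^{3/2}e^{n\epsilon^2/2}}{2\sqrt b}.$$

The first term is at most $1/4$ when $n\le cG(V,s)$. With $x=n\epsilon^2$, the second term equals

$$\frac{s}{4\sqrt b}(xe^{x/3})^{3/2}\le\frac{s}{4\sqrt b}(e^x-1)^{3/2}.$$

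This is at most $1/4$ when $n\le F(b,s)/4$, and $F(b,s)\asymp F(B,s)$. So for $n=\lfloor c\min\{F,G\}\rfloor$, some choice of vectors has $a_n\ge1/2$. For that choice, $1+\sigma_L\ge\frac12(1+\min\{L,n\})$. □

### B.2 Setup for the upper bound

Fix $B$ branches and weights $\alpha$. We use the inequality $\sum_y\sqrt{p(y)q(y)}\le\sqrt{1-\mathrm{TV}(p,q)^2}$. Applied at each position, it gives

$$a_t\le\sum_{x\in\Sigma^t}\sqrt{P(x)Q^\alpha(x)}\le\sum_i\sqrt{\alpha_i}\,(1-s^{-2})^{t/2}\le\sqrt B\,e^{-t/(2s^2)}.\tag{4}$$

So $N=\sum_{t\ge0}a_t$ is finite. Since $1+\sigma_L\le\min\{2L,N\}$, it suffices to prove $N\le C\min\{F,G\}$.

For fixed $L$, the rate is continuous in the $q_i$. We may therefore replace $q_i$ by $(1-\eta)q_i+\eta p$ and let $\eta\to0$ at the end. Thus we assume $r_i(y)=q_i(y)/p(y)>0$, where $y$ always ranges over the support of $p$.

For a probability vector $\pi$ on the branches, define the following functions of $(\pi,y)$:

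$$\rho=\sum_i\pi_ir_i(y),\qquad g=\rho-1,\qquad\pi^y_i=\frac{\pi_ir_i(y)}{\rho},\qquad\theta=\mathrm{TV}(\pi,\pi^y).$$

Observing $y$ raises its own predicted ratio by

$$J:=g(\pi^y,y)-g(\pi,y)=\frac{\operatorname{Var}_{i\sim\pi}r_i(y)}{\rho}\ge0 .$$

By Cauchy–Schwarz, $\theta\le\frac12\sqrt{J/\rho}$.

**The occupation measure.** Let $K$ be the kernel that moves $\pi$ to $\pi^y$ with probability $p(y)$. Let $K_0\le K$ make the same move with probability $p(y)\min\{1,\rho\}$. Then $\delta_\alpha K_0^t$ has mass $a_t$. Define the countably supported measures

$$\nu=\frac1N\sum_{t\ge0}\delta_\alpha K_0^t,\qquad\nu_j=\nu K_0^j=\frac1N\sum_{t\ge j}\delta_\alpha K_0^t,\qquad\mu_j=\nu K^j .$$

We have $\nu_j\le\nu$ and $\nu_j\le\mu_j$, and $\nu_j$ has mass at least $1-j/N$. Moreover,

$$\|\nu_j-\nu_{j-1}\|_1\le1/N,\qquad\|\mu_j-\mu_{j-1}\|_1\le2/N.\tag{5}$$

The second bound holds for $j=1$ because $\mu_0$ and $\mu_1$ both dominate $\nu_1$. Applying $K$ preserves it.

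The mass lost in one step gives $(\nu\otimes p)((1-\rho)_+)=1/N$. Since $\mathbb E_p\rho\le1$ for each $\pi$, it follows that $(\nu\otimes p)(|g|)\le2/N$.

**Seen and fresh tokens.** Let $n=\lceil N/2\rceil$. Draw $\pi_0\sim\nu$ and independent $X_1,\dots,X_n\sim p$, and set $\pi_j=\pi_{j-1}^{X_j}$. From here on, a subscript $0$, $j$, $n-1$ or $n$ on $\pi$ denotes time. Put $\xi_j=(\nu_j/\mu_j)(\pi_j)\in[0,1]$, and let $\hat p$ be the empirical law of the tokens. Define four measures on pairs $(\pi,y)$:

$$\mathsf O\phi=\mathbb E\big[\xi_{n-1}^2\phi(\pi_{n-1},X_n)\big],\qquad\mathsf I\phi=\mathbb E\big[\xi_{n-1}^2\phi(\pi_n,X_n)\big],$$

$$\mathsf O'\phi=\mathbb E\Big[\xi_n^2\sum_yp(y)\phi(\pi_n,y)\Big],\qquad\mathsf I'\phi=\mathbb E\big[\xi_n^2\phi(\pi_n,X_n)\big].$$

The measure $\mathsf I$ is the image of $\mathsf O$ under $(\pi,y)\mapsto(\pi^y,y)$. Because $\pi_n$ is symmetric in the tokens,

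$$\mathsf I'\phi=\mathbb E\Big[\xi_n^2\sum_y\hat p(y)\phi(\pi_n,y)\Big].$$

Both $\mathsf O$ and $\mathsf O'$ are dominated by $\nu\otimes p$, so

$$\mathsf O|g|\le2/N,\qquad\mathsf O'|g|\le2/N.\tag{6}$$

The mass of $\mathsf O$ is $\mathbb E\xi_{n-1}^2\ge(\mathbb E\xi_{n-1})^2\ge1/4$.

Separation enters through the inequality $\sum_i\pi_i(1-r_i(y))_+\le\theta+(1-\rho)_+$, which follows from $1-r_i=(1-r_i/\rho)+(r_i/\rho-r_i)$. The left side has $p$-mean at least $1/s$. Hence

$$\mathsf O\theta\ge\frac1{4s}-\frac1N.\tag{7}$$

### B.3 Three lemmas

For finite measures, let $H(\mathsf A,\mathsf B)=\|\sqrt{\mathsf A}-\sqrt{\mathsf B}\|_2$. This metric contracts under Markov kernels. Its square is at most $\|\mathsf A-\mathsf B\|_1$, and at most the KL divergence for probability measures. We also use two consequences of Cauchy–Schwarz:

$$|\sqrt{\mathsf A\phi}-\sqrt{\mathsf B\phi}|\le H\quad(0\le\phi\le1),\qquad|\mathsf A\phi-\mathsf B\phi|\le H\sqrt{2(\mathsf A+\mathsf B)\phi^2}.\tag{8}$$

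**Lemma 1 (Transfer).** *$\|\mathsf O-\mathsf O'\|_1\le4/N$ and $H(\mathsf I,\mathsf I')^2\le4/N$.*

*Proof.* The $\pi$-marginals of $\mathsf O$ and $\mathsf O'$ are $\nu_{n-1}^2/\mu_{n-1}$ and $\nu_n^2/\mu_n$. On $\{0\le a\le b\}$, the partial derivatives of $a^2/b$ are bounded in size by $2$ and $1$. So (5) gives the first claim.

The identity $\nu_{n-1}K_0=\nu_n$ says that $\mathbb E[\xi_{n-1}\min\{1,\rho(\pi_{n-1},X_n)\}\mid\pi_n]=\xi_n$. Hence $\mathbb E\xi_{n-1}\xi_n\ge\mathbb E\xi_n^2$. By contraction and the first claim,

$$H(\mathsf I,\mathsf I')^2\le\mathbb E(\xi_{n-1}-\xi_n)^2\le\mathbb E\xi_{n-1}^2-\mathbb E\xi_n^2\le4/N.\qquad\square$$

**Lemma 2 (Small moves).** *Let $d=\min\{B,V\}$ and suppose $\beta=d/N\le1$. There is a set $\mathcal E$ with $\mathsf O(\mathcal E^c)\le C\sqrt\beta$ and $\mathsf O(\theta\mathbf 1_{\mathcal E})\le C\beta^{1/4}N^{-1/2}$.*

*Proof.* We use the localized VC inequality [Giné and Koltchinskii, 2006; Boucheron et al., 2013, Ch. 13]. For a class of sets of VC dimension at most $d$, let $\Xi(v)$ be the supremum of $|\hat p(A)-p(A)|$ over members with $p(A)\le v$, where $0<v\le1$. Then

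$$\mathbb E\,\Xi(v)\le C\sqrt{vd\log(e/v)/n}+Cd\log(e/v)/n.$$

The Efron–Stein inequality gives $\operatorname{Var}\Xi(1)\le1/n$, so $\mathbb E\,\Xi(1)^2\le C\beta$.

*Step 1: crossing one threshold.* Fix $|u|\le3/d$ and let $\ell=\min\{1,1/(N|u|)\}$, so that $\ell\ge\beta/3$. We claim that

$$\mathsf O(g\le u<g+J)\le C\sqrt\beta\,\ell^{1/5}.\tag{9}$$

Let $\phi=\mathbf 1\{g>u\}$ if $u\ge0$, and $\phi=\mathbf 1\{g\le u\}$ otherwise. Since $J\ge0$, the left side of (9) is $|\mathsf I\phi-\mathsf O\phi|$. By (6), $\mathsf O'\phi\le2\ell$.

The sets $A_\pi=\{y:\phi(\pi,y)=1\}$ are cut out by homogeneous halfspaces in $\mathbb R^B$, applied to the vectors $(r_i(y)-1-u)_i$. They are also subsets of $V$ points. Their VC dimension is therefore at most $d$.

By Markov's inequality, $\mathbb E[\xi_n^2\mathbf 1\{p(A_{\pi_n})>\sqrt\ell\}]\le2\sqrt\ell$. Split on this event and use Cauchy–Schwarz, together with $\beta\le3\ell$:

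$$|\mathsf I'\phi-\mathsf O'\phi|\le\mathbb E\,\Xi(\sqrt\ell)+\sqrt{2\sqrt\ell\;\mathbb E\,\Xi(1)^2}\le C\sqrt\beta\,\ell^{1/5}.$$

In particular $\mathsf I'\phi\le C\ell^{2/5}$. Lemma 1 and (8) now give

$$|\mathsf I\phi-\mathsf I'\phi|+|\mathsf O\phi-\mathsf O'\phi|\le C\ell^{1/5}/\sqrt N+8/N.$$

Since $1/N\le\beta\le3\ell$, this proves (9).

*Step 2: integrating over thresholds.* Put $D=|g|+1/N$. When $|g|\le1/d$, each $u\in[g,g+\min\{J,D\})$ satisfies $|u|\le3/d$ and $|u|+1/N\le2D$. Thus

$$\mathsf O\big(\min\{1,J/D\}\,\mathbf 1\{|g|\le1/d\}\big)\le2\int_{-3/d}^{3/d}\frac{\mathsf O(g\le u<g+J)}{|u|+1/N}\,du\le C\sqrt\beta.\tag{10}$$

The last step uses (9) and the finiteness of $\int_{\mathbb R}\min\{1,|v|^{-1/5}\}/(1+|v|)\,dv$.

Let $\mathcal E=\{|g|\le1/d,\ J\le D\}$. By (6) and (10), $\mathsf O(\mathcal E^c)\le2\beta+C\sqrt\beta$. On $\mathcal E$ we have $\rho\ge1/2$, so $\theta\le\sqrt J$. Therefore

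$$\mathsf O(\theta\mathbf 1_{\mathcal E})\le\sqrt{\mathsf OD\cdot\mathsf O(\mathbf 1_{\mathcal E}J/D)}\le C\beta^{1/4}N^{-1/2}.\qquad\square$$

**Lemma 3 (Large moves).** *For $0<x\le1$,*

$$\text{(a)}\ \ \mathsf O(\theta-x)_+\le C\,\frac{1+\log(1+Bx^2)}{Nx},\qquad\text{(b)}\ \ \mathsf O(\theta-x)_+\le\frac C{Nx}+\frac{C\sqrt V}N.$$

*Proof of (a).* Fix an integer $k\ge1$ and put $\Lambda=1+\log(1+B/k)$. A tilde denotes the image of a measure when $\pi$ is replaced by the multiset $Z$ of $k$ independent draws from $\pi$.

Let $Z^*$ be such a multiset drawn from $\pi_n$ with probability $\xi_n^2$, and a blank symbol otherwise. It takes at most $\binom{B+k}{k}\le e^{k\Lambda}$ values. The tokens are independent and enter $Z^*$ symmetrically, so their mutual informations with it satisfy

$$n\,I(Z^*;X_n)\le I(Z^*;X_{1:n})\le k\Lambda .$$

Away from the blank symbol, the joint law of $(Z^*,X_n)$ is $\tilde{\mathsf I}'$, and the product of its marginals is $\tilde{\mathsf O}'$. Hence $H(\tilde{\mathsf I}',\tilde{\mathsf O}')^2\le k\Lambda/n$. Lemma 1 and the triangle inequality give

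$$h^2:=H(\tilde{\mathsf I},\tilde{\mathsf O})^2\le Ck\Lambda/N.$$

Given $(\pi,y)$, let $A$ and $A^+$ be the laws of $Z$ under $\pi$ and $\pi^y$. Define, counting multiplicities,

$$\phi(Z,y)=\tanh\Big(\frac12\sum_{i\in Z}\log r_i(y)\Big),\qquad\psi=\frac{A^+-A}{A^++A}=\tanh\Big(\frac12\sum_{i\in Z}\log r_i(y)-\frac k2\log\rho\Big).$$

The function $\phi$ does not depend on $\pi$, and

$$|\phi-\psi|\le\min\{2,\tfrac k2|\log\rho|\}\le4k|g| .$$

By (6), the last expression has $\mathsf O$-integral at most $\omega:=8k/N$.

Let $\Delta=\sum_Z(A^+-A)\psi=\sum_Z(A^++A)\psi^2$. Applying (8) to $\phi$ gives

$$\mathsf O\Delta-2\omega\le\tilde{\mathsf I}\phi-\tilde{\mathsf O}\phi\le h\sqrt{2(\mathsf O\Delta+4\omega)}\le h^2+\tfrac12(\mathsf O\Delta+4\omega).$$

So $\mathsf O\Delta\le Ck\Lambda/N$. On the other hand,

$$\Delta\ge H(A,A^+)^2=2-2\Big(\sum_i\sqrt{\pi_i\pi_i^y}\Big)^k\ge2-2(1-\theta^2)^{k/2},$$

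which exceeds $1/2$ when $k\theta^2\ge1$. For $0<z\le1$, taking $k=\lceil z^{-2}\rceil$ yields

$$\mathsf O(\theta>z)\le C\,\frac{1+\log(1+Bz^2)}{Nz^2}.$$

Integrate over $z\in[x,1]$, using $\log(1+Bz^2)\le\log(1+Bx^2)+2\log(z/x)$.

*Proof of (b).* Let $\phi=(\min\{1,\sqrt{|g|}\}-x/3)_+$. Then $\phi\le|g|/x$ and $\phi^2\le|g|$. By Cauchy–Schwarz and (6),

$$|\mathsf I'\phi-\mathsf O'\phi|\le\sqrt{\mathsf O'\phi^2}\,\Big(\mathbb E\sum_y\frac{(\hat p(y)-p(y))^2}{p(y)}\Big)^{1/2}\le\sqrt{\frac2N\cdot\frac Vn}\le\frac{2\sqrt V}N.$$

Also $\mathsf O\phi$ and $\mathsf O'\phi$ are at most $2/(Nx)$. Lemma 1 and (8) give $\mathsf I\phi\le2\mathsf I'\phi+8/N$. Finally,

$$\theta\le\min\{1,\sqrt{|g+J|}\}+2\min\{1,\sqrt{|g|}\}.$$

For $\rho<1/4$ this holds because the right side exceeds $1$. Otherwise it follows from $\theta\le\min\{1,\sqrt J\}$. Hence $\mathsf O(\theta-x)_+\le\mathsf I\phi+2\mathsf O\phi$, which proves (b). □

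### B.4 Upper bound

Both $F$ and $G$ are at least $cs$, so we may assume $N\ge8s$. Then (7) gives $\mathsf O\theta\ge1/(8s)$.

First apply Lemma 3 with $x=1/(16s)$. Since $\mathsf O(\theta-x)_+\ge1/(16s)$,

$$N\le Cs^2\big(1+\log(1+B/s^2)\big),\qquad N\le C(s^2+s\sqrt V).$$

These prove $N\le CF$ when $B\ge s^2$, and $N\le CG$ when $V\ge s^2$.

In the remaining cases $d\le s^2$, and it suffices to show $N\le Cd^{1/3}s^{4/3}$. If $N<d$, this is immediate. Otherwise take $x=(dN)^{-1/4}$. Use Lemma 3(a) if $d=B$, where $Bx^2\le1$, and Lemma 3(b) if $d=V$. In both cases $\mathsf O(\theta-x)_+\le Cd^{1/4}N^{-3/4}$. With Lemma 2,

$$\frac1{8s}\le\mathsf O\theta\le\mathsf O(\theta\mathbf 1_{\mathcal E})+x\,\mathsf O(\mathcal E^c)+\mathsf O(\theta-x)_+\le Cd^{1/4}N^{-3/4}.$$

Rearranging completes the proof of Theorem 1. □

## C Proofs for Section 5: memory

**Proof of Theorem 2(a).** Cut the token stream into pieces at returns to the initial state. If a piece reaches length $L$ without returning, end it and reset the automaton. This does not change any law on the first $L$ tokens.

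Under the target and each branch, the pieces are i.i.d. on a finite set. Their laws are $s$-separated, because a piece determines its first token. Let $\hat a_j$ be the survival probabilities when pieces are treated as tokens. Theorem 1 gives $\sum_j\hat a_j\le CF(B,s)$.

Every string consists of some number $j$ of complete pieces followed by a proper prefix $z$ of a piece. A product of minima is at most the minimum of the products. So the strings with given $j$ and $z$ contribute at most $\hat a_jP(z)$ to $1+\sigma_L$. The sum of $P(z)$ over all $z$, including the empty prefix, is the mean piece length. This is at most $R$. □

**Proof of Theorem 2(b).** The derivation of (4) uses separation only one prefix at a time, so it still applies. Hence

$$\sigma_{L,B}\le\int_0^\infty\min\{1,\sqrt Be^{-t/(2s^2)}\}\,dt=s^2(2+\log B).$$

For the construction, let $h=\lfloor s/4\rfloor$ and $k=\lfloor\log_2B\rfloor$, and use tokens $\pm1$. There are $k$ phases. Each tracks the sum $S$ of its own tokens and ends when $|S|=h$. Index the branches by $z\in\{\pm1\}^k$. In phase $j$, branch $z$ emits $x$ with probability

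$$\frac12\cdot\frac{h+z_j(S+x)}{h+z_jS}.$$

After phase $k$ it always emits $+1$. Every conditional is at distance at least $1/(4h)\ge1/s$ from the fair coin.

Phase $j$ contributes the factor $1+z_jS/h$ to the likelihood ratio, and this factor averages to one over $z_j$. The uniform mixture therefore agrees with the target throughout the $k$ phases, and all their tokens are accepted. Their expected total duration is $kh^2$. □

**Proof of Theorem 2(c).** Let $c_t=t^{-2/3}/4$. For fair signs $x_t$, define the martingale

$$Y_0=0,\qquad Y_t=Y_{t-1}+c_t(1-Y_{t-1}^2)x_t .$$

It satisfies

$$1\pm Y_t=(1\pm Y_{t-1})\big(1\pm c_t(1\mp Y_{t-1})x_t\big).$$

By induction the last factor lies in $[1/2,3/2]$, so $|Y_t|<1$. Thus $Q_\pm=(1\pm Y_L)P$ are probability laws. Their equal mixture is $P$, which gives $\sigma_{L,2}=L$.

By symmetry it remains to bound the rate of $Q_+$, for which

$$a_n=\mathbb E\prod_{t\le n}\big(1-c_t(1-Y_{t-1})\mathbf 1\{x_t=-1\}\big).$$

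The submartingale $(1-Y_t)^{-12}$ has mean at most $\prod_t(1+Cc_t^2)$, which is finite. By Doob's inequality, $\min_{t\le n}(1-Y_t)<n^{-1/6}$ has probability at most $Cn^{-2}$. By Hoeffding's inequality, fewer than $n/4$ signs are negative with probability at most $e^{-n/8}$. Outside these two events, the product is at most $\exp(-n^{1/6}/16)$. All three bounds are summable in $n$, so $\sigma_{L,1}\le C$.

The bound on $\mathrm{SDC}_{1,L}$ follows from (1). With two branches, every round emits the maximum of $L$ tokens. □

## D Proof for Section 6: approximation

**Proof of Theorem 3.** Let $\delta=\min_i\mathrm{TV}(p,q_i)$. If $\delta=0$, the nearest branch is optimal. Otherwise put $s=\max\{2,1/\delta\}$. The nearest branch has value $\sum_{t=0}^L(1-\delta)^t\ge c\min\{L,s\}$.

Since $F(B,s)\le B^{1/3}s^{4/3}$, Theorem 1 bounds the optimum by $C\min\{L,B^{1/3}s^{4/3}\}$. This is at most $CL$. It is also at most

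$$CL^{1/4}(B^{1/3}s^{4/3})^{3/4}=C(BL)^{1/4}s .$$

These two bounds prove the first claim.

For the second, we reduce from Exact Cover by 3-Sets, which is NP-complete [Garey and Johnson, 1979]. An input is a universe of size $3B$ and a collection of triples. Fix an integer $j\ge3/(4\eta)$, and set $\epsilon=B^{-3j}$ and $L=B^{4j}$. Let $p$ be uniform on the universe. For each triple $S$, include the proposal

$$q_S=(1-\epsilon)p+\epsilon\,\mathrm{Unif}(S).$$

This instance has polynomial size.

If an exact cover exists, its $B$ proposals average to $p$, and each has $\chi^2(q_S\|p)\le B\epsilon^2$. By Proposition 2, the optimum is at least $\frac25B^{4j-2/3}$.

Any choice of at most $B$ triples that is not an exact cover misses some symbol. Every conditional of the resulting mixture gives that symbol probability $(1-\epsilon)/(3B)$. Each token is then rejected with conditional probability at least $\epsilon/(3B)$, so the value is at most $3B^{3j+1}$.

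The ratio of these two values is $\frac2{15}B^{j-5/3}$. For large $B$ it exceeds $B^{j-11/4}\ge(BL)^{1/4-\eta}$. An algorithm with the stated guarantee would therefore return an exact cover whenever one exists. Inputs with bounded $B$ can be solved by enumeration. □
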